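# Lower Bounds for Lipschitz Constants of Matrix Valued Functions that Preserve Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix valued min and Fischer-Burmeister functions have Lipschitz constants, in the Frobenius norm, that do not depend on the order $p$ of the matrices. This property can be lost when several matrix valued functions must keep the relations satisfied by their scalar base functions. Every retraction of the pairs of real symmetric matrices onto the commuting pairs is proved to have Lipschitz constant at least $(p-2)^{1/4}/7$, with no invariance assumed. Lower bounds of the same order follow for every linear functional calculus in two variables that preserves complementarity, and for matrix extensions of one solution map of four Fischer-Burmeister equations. For functions that respect orthogonal similarity and direct sums, these bounds rise to order $\sqrt p$. Under the same two invariance assumptions, a piecewise linear solution map of one fixed linear complementarity problem forces a constant of order at least $\sqrt p/\log p$.

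**Keywords:** Fischer-Burmeister function, commuting matrices, Lipschitz retraction, semidefinite complementarity

**AMS subject classifications:** 90C33, 15A27, 47A60, 54C15

## 1 Introduction

Write $\mathcal S^p$ for the real symmetric matrices of order $p$ and $\mathcal S^p_+$ for the positive semidefinite ones. We use $A\bullet B=\operatorname{tr}(AB^T)$, the Frobenius norm $\|\cdot\|_{\mathcal F}$ and the spectral norm $\|\cdot\|_2$. For a tuple $X=(X_1,\dots,X_d)$, put $\|X\|_{\mathcal F}^2=\sum_j\|X_j\|_{\mathcal F}^2$. Products, commutators and direct sums involving tuples are taken componentwise.

Let $\mathcal C^p_d\subset(\mathcal S^p)^d$ be the set of commuting tuples. Each $X\in\mathcal C^p_d$ has orthonormal joint eigenvectors $u_i$ with joint eigenvalues $x_i\in\Re^d$. For $f:\Re^d\to\Re^m$ we set
$$f(X):=\sum_i f(x_i)\,u_iu_i^T\in\mathcal C^p_m. \tag{1}$$
A map $(\mathcal S^p)^d\to(\mathcal S^p)^m$ that agrees with (1) on $\mathcal C^p_d$ is called an *extension* of $f$.

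Two extensions are basic in semidefinite complementarity:
$$\Phi_{\min}(A,B)=A-(A-B)_+,\qquad \Phi_{\rm FB}(A,B)=A+B-\sqrt{A^2+B^2}.$$
Both vanish exactly when $\mathcal S^p_+\ni A\perp B\in\mathcal S^p_+$. Sun and Sun [14, 15] proved that both are strongly semismooth. In [15] they also obtained the Lipschitz constant $2\sqrt2$ for $\Phi_{\rm FB}$, in every order $p$. Their theorem on functions of singular values, like that of Chen, Qi and Tseng [5] on functions of eigenvalues, says that a matrix function inherits the regularity of its scalar base function.

For $d=1$, formula (1) also preserves all linear and complementarity relations among the base functions. For $d\ge2$ this remains true on commuting tuples, where Lipschitz estimates independent of $p$ are known [11]. For noncommuting matrices, Aleksandrov, Nazarov and Peller [2] determined the Schatten norms in which one particular linear calculus is Lipschitz for a Besov class of functions. The distance from a given pair to the commuting pairs is estimated in [7, 8], without regard to Lipschitz dependence on the pair. Lower bounds for retractions between spaces of finite sets appear in [1]. We know of no earlier lower bound, growing with $p$, for Frobenius norm retractions onto commuting pairs.

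The purpose of this paper is to show that the dimension-free estimates of [15] do not extend to general systems of relations, whatever formula is used. We first prove a lower bound of order $p^{1/4}$ for arbitrary retractions onto $\mathcal C^p_2$, and of order $\sqrt p$ for those that respect orthogonal similarity and direct sums. We apply these bounds to Fischer-Burmeister equations and to linear calculi. We then treat a linear complementarity problem, whose relations do not force the matrices to commute. That part assumes the two invariance properties. It uses Voiculescu's unitaries [16], the winding number of Exel and Loring [6], and the vanishing of Chern numbers of projections with trigonometric polynomial entries [4, 13].

## 2 Basic Concepts and Properties

### 2.1 Functions of commuting matrices

The following estimate is classical.

**Proposition 2.1** *If $f:\Re^d\to\Re^m$ has Lipschitz constant $\kappa$, then so does the map (1) on $\mathcal C^p_d$.*

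**Proof.** If $X$ and $Y$ have joint eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, then
$$\|f(X)-f(Y)\|_{\mathcal F}^2=\sum_{i,j}(u_i^Tv_j)^2\|f(x_i)-f(y_j)\|^2.$$
Compare this with the same formula for the identity map. Q.E.D.

By Kirszbraun's theorem [10], a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant. So $f$ has an extension with constant $\kappa$ in every order.

A single complementarity relation is also easy to keep. If $f,g\ge0$, $fg=0$, and $H$ extends $f-g$, then $H_+$ and $(-H)_+$ are complementary extensions of $f$ and $g$. Their Lipschitz constants do not exceed that of $H$.

### 2.2 Invariant matrix functions

**Definition 2.2** *An invariant matrix function is a family of maps $F:(\mathcal S^p)^d\to(\mathcal S^p)^m$, $p\ge1$, such that*
$$F(OXO^T)=OF(X)O^T\quad(O\text{ orthogonal}),\qquad F(X\oplus Y)=F(X)\oplus F(Y).$$
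*Its base function is its part of order one. Its Lipschitz constant in order $p$ is denoted by $L_F(p)$.*

Such an $F$ extends its base function, and $L_F(p)$ is nondecreasing. Every function composed of $\Phi_{\min}$, $\Phi_{\rm FB}$, multiples of $I$ and linear combinations is invariant.

We regard a complex matrix of order $n$ as a real matrix of order $2n$. This multiplies Frobenius norms by $\sqrt2$ and turns Hermitian matrices into symmetric ones. A Hermitian tuple $X$ commutes with the orthogonal matrix that represents multiplication by $\mathrm i$. Hence so does $F(X)$, and $F(X)$ is again a Hermitian tuple.

The next lemma is the standard passage from Lipschitz estimates to commutator estimates; see [3].

**Lemma 2.3** *Let $F$ be invariant, let $X,Y$ be Hermitian tuples of order $n$, and let $K$ be a complex matrix of order $n$. Then*
$$\|F(X)K-KF(Y)\|_{\mathcal F}\le L_F(4n)\,\|XK-KY\|_{\mathcal F}.$$

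**Proof.** Pass to real matrices, and put $W=X\oplus Y$ and $T=\begin{bmatrix}0&K\\-K^T&0\end{bmatrix}$. Apply the Lipschitz inequality to $e^{tT}We^{-tT}$ and $W$, divide by $|t|$, and let $t\to0$. This gives $\|[T,F(W)]\|_{\mathcal F}\le L_F(4n)\|[T,W]\|_{\mathcal F}$. In each commutator the two nonzero blocks are transposes of one another. Q.E.D.

### 2.3 Existence of Lipschitz retractions

The next proposition shows that the lower bounds of this paper are not vacuous. It is not used in their proofs.

**Proposition 2.4** *For every $d$ there is an invariant matrix function $R$ that retracts $(\mathcal S^p)^d$ onto $\mathcal C^p_d$ and has $L_R(p)<\infty$ for all $p$.*

**Proof.** In order one, take the identity. Suppose $R$ has been defined in all orders below $p$.

We first construct a Lipschitz retraction $\rho$ in order $p$ that respects orthogonal similarity. Let $\gamma_{jk}(X)$ be the gap between the $k$th and $(k+1)$st largest eigenvalues of $X_j$. When $\gamma_{jk}(X)>0$, compress $X$ to the two spectral subspaces separated by this gap, apply $R$ on each, and call the direct sum $\Pi_{jk}(X)$. This map is locally Lipschitz, has commuting values, and fixes commuting tuples.

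Let $\Sigma$ be the unit sphere of traceless tuples. By compactness, $\max_{j,k}\gamma_{jk}\ge3c$ on $\Sigma$ for some $c>0$. Put $t_{jk}=\min\{1,(\gamma_{jk}/c-1)_+\}$, and let $P$ be the composition of all the maps $(1-t_{jk})\,\mathrm{id}+t_{jk}\Pi_{jk}$. Each of them is continuous and fixes $\mathcal C^p_d$. So there is $\delta>0$ such that, for $X$ within $\delta$ of $\mathcal C^p_d\cap\Sigma$, some step has $t_{jk}=1$. Then $P(X)$ commutes.

Multiply $P$ on $\Sigma$ by $(1-\operatorname{dist}(X,\mathcal C^p_d\cap\Sigma)/\delta)_+$ and extend it positively homogeneously. Applying this map to the traceless part of $X$, and keeping the scalar part, defines $\rho$.

To obtain the direct sum property, we claim that
$$\|R(X)K-KR(Y)\|_{\mathcal F}\le 3pL_R(p-1)\,\|XK-KY\|_{\mathcal F} \tag{2}$$
for $X,Y$ of orders below $p$ and any real rectangular $K$. By the singular value decomposition, we may assume that $K=\sum_i(\sigma_i-\sigma_{i+1})W_i$ with $W_i=\begin{bmatrix}I_i&0\\0&0\end{bmatrix}$. The nonzero blocks of $XW_i-W_iY$ are $X_{11}-Y_{11}$, $X_{21}$ and $-Y_{12}$. Comparing $X$ and $Y$ with their block diagonal parts gives
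$$\|R(X)W_i-W_iR(Y)\|_{\mathcal F}\le3L_R(p-1)\|XW_i-W_iY\|_{\mathcal F}.$$
As in [15], let $\Xi(K)=\begin{bmatrix}0&K\\K^T&0\end{bmatrix}$. The matrix $(\sigma_i-\sigma_{i+1})\Xi(W_i)$ is an odd 1-Lipschitz function of $\Xi(K)$. Computing commutators with $X\oplus Y$ in an eigenbasis of $\Xi(K)$ yields
$$(\sigma_i-\sigma_{i+1})\|XW_i-W_iY\|_{\mathcal F}\le\|XK-KY\|_{\mathcal F}.$$
Summation over $i$ proves (2).

On tuples $O(X\oplus X')O^T$ of order $p$, prescribe the value $O(R(X)\oplus R(X'))O^T$. Given two such decompositions, apply (2) to the four blocks of the change of basis. This shows that the prescription is well defined and Lipschitz. Extend it by Kirszbraun's theorem, average over orthogonal similarities, and compose with $\rho$. Q.E.D.

## 3 Retractions onto Commuting Pairs

We consider maps $R:(\mathcal S^p)^2\to(\mathcal S^p)^2$ such that
$$R\text{ takes values in }\mathcal C^p_2,\qquad R(Z)=Z\ \text{ whenever } Z\in\mathcal C^p_2 \text{ and } Z_1^2+Z_2^2=I. \tag{3}$$
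Every retraction onto $\mathcal C^p_2$ satisfies (3).

For pairs $A,B$, put $\Omega(A,B)=A_1\bullet B_2-A_2\bullet B_1$. For a function $Y$ on the orthogonal group $\mathcal O(p)$ and a skew-symmetric matrix $T$, let
$$\partial_TY(O)=\tfrac{d}{dt}Y(Oe^{tT})\big|_{t=0}.$$
The symbol $\mathbb E$ denotes the Haar average over $\mathcal O(p)$.

Along commuting pairs, the form $\Omega$ sees only the motion of the joint eigenvalues. This is a familiar instance of symplectic reduction [12]. The next lemma turns it into an estimate for Lipschitz maps.

**Lemma 3.1** *Let $p\ge3$, and let $Y:\mathcal O(p)\to\mathcal C^p_2$ be Lipschitz, with $\|\partial_TY\|_{\mathcal F}\le\ell\|T\|_{\mathcal F}$ almost everywhere. Suppose that the joint eigenvalues of each $Y(O)$ lie in the closed unit disc, and that at most $\nu$ of them lie in the open disc. Then every skew-symmetric $K$ satisfies*
$$|\mathbb E\,\Omega(Y,\partial_KY)|\le\frac{8\nu\ell^2\|K\|_2}{p-2}.$$

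**Proof.** We have $\partial_S\partial_T-\partial_T\partial_S=\partial_{[S,T]}$. For smooth $Y$ with values in $(\mathcal S^p)^2$, integration by parts gives
$$\mathbb E\,\Omega(Y,\partial_{[S,T]}Y)=-2\,\mathbb E\,\Omega(\partial_SY,\partial_TY).$$
By approximation in the Sobolev space $H^1$, this also holds for Lipschitz $Y$.

Let $\{T_a\}$ be the orthonormal basis $(e_ie_j^T-e_je_i^T)/\sqrt2$, $i<j$, of the skew-symmetric matrices. Direct calculation gives $\sum_aT_a^2=-\frac{p-1}2I$ and $\sum_aT_aKT_a=-\frac12K$. Hence $\sum_a[T_a,[T_a,K]]=-(p-2)K$, and
$$(p-2)\,\mathbb E\,\Omega(Y,\partial_KY)=2\,\mathbb E\sum_a\Omega(\partial_{T_a}Y,\partial_{[T_a,K]}Y). \tag{4}$$

Write $Y=(P,Q)$. At almost every point, $P$, $Q$ and all their ordered eigenvalues are differentiable. Fix such a point, and a joint eigenbasis $u_i$ with eigenvalues $(x_i,y_i)$. Put
$$z_{ij}(T)=\big(u_i^T(\partial_TP)u_j,\ u_i^T(\partial_TQ)u_j\big)\in\Re^2,$$
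so that
$$\Omega(\partial_SY,\partial_TY)=\sum_{i,j}\det\big(z_{ij}(S),z_{ij}(T)\big).$$
The term $(i,j)$ vanishes in each of the following cases.

(a) *$(x_i,y_i)\ne(x_j,y_j)$.* Differentiating $[P,Q]=0$ shows that $z_{ij}(T)$ is a multiple of $(x_i-x_j,\,y_i-y_j)$ for every $T$.

(b) *$i\neq j$ and $(x_i,y_i)=(x_j,y_j)$.* Two ordered eigenvalues of $P$ that coincide at the point have equal derivatives, since their difference has an extremum there. The right derivatives of the branches of a multiple eigenvalue are the eigenvalues of the compression of $\partial_TP$ to the eigenspace [9, Chapter II]. This compression is therefore scalar. The same holds for $Q$, so $z_{ij}(T)=0$.

(c) *$i=j$ and $x_i^2+y_i^2=1$.* With $u_i$ held fixed, the function $u_i^T(P^2+Q^2)u_i$ attains its maximum at the point. Thus $z_{ii}(T)\perp(x_i,y_i)$ for every $T$.

At most $\nu$ diagonal terms remain. For each of them, $z_{ii}(T)=(A\bullet T,\,B\bullet T)$ with skew-symmetric $A,B$ of Frobenius norm at most $\ell$. Its contribution to the sum over $a$ in (4) is $B\bullet[A,K]-A\bullet[B,K]$. This has absolute value at most $4\ell^2\|K\|_2$, and the lemma follows. Q.E.D.

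Let $V$ be the cyclic shift on $\mathbb C^n$, so that $Ve_j=e_{j+1}$ with indices modulo $n$. Let $J=V-e_1e_n^T$ be the truncated shift. We can now prove the main result.

**Theorem 3.2** *Let $p\ge4$. If $R$ satisfies (3) and has Lipschitz constant $L$, then*
$$L\ge\tfrac17(p-2)^{1/4}.$$

**Proof.** By (3), $L\ge1$. Put $n=\lfloor p/2\rfloor$. Write $J=X_1+\mathrm iX_2$ and $V=Z_1+\mathrm iZ_2$ with Hermitian $X_j,Z_j$, and let $K=\mathrm i\operatorname{diag}(1,\dots,n)/n$. Then $[K,J]=\mathrm iJ/n$, that is, $[K,X]=(-X_2,X_1)/n$.

Regard all these matrices as real. If $p$ is odd, append the scalar pair $(1,0)$ to $X$ and $Z$, and append $0$ to $K$. Then $Z$ is a commuting pair with $Z_1^2+Z_2^2=I$, and $K$ is skew-symmetric with $\|K\|_2\le1$. Moreover,
$$\|X-Z\|_{\mathcal F}=\sqrt2,\qquad \|[K,X]\|_{\mathcal F}\le\sqrt{2/n},\qquad \Omega(X,[K,X])=\frac{2(n-1)}n\ge1. \tag{5}$$
Since $X_1^2+X_2^2\preceq I$, we also have $\|[T,X]\|_{\mathcal F}\le2\|T\|_{\mathcal F}$ for every $T$.

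Let $h(x)$ be the projection of $2x$ onto the closed unit disc. Define
$$\tilde X(O)=OXO^T,\qquad Y(O)=h\big(R(\tilde X(O))\big).$$
By Proposition 2.1, $h\circ R$ has Lipschitz constant at most $2L$. It fixes $OZO^T$. Therefore
$$\|Y-\tilde X\|_{\mathcal F}\le3\sqrt2\,L,\qquad \|\partial_TY\|_{\mathcal F}\le2L\|[T,X]\|_{\mathcal F}\le4L\|T\|_{\mathcal F}. \tag{6}$$

The pair $R(\tilde X(O))$ is within $\sqrt2L$ of $OZO^T$. Proposition 2.1, applied to the distance from the unit circle, shows that it has at most $8L^2$ joint eigenvalues of norm below $1/2$. The map $h$ sends all the others to the unit circle. Lemma 3.1 with $\nu=8L^2$ and $\ell=4L$ gives
$$|\mathbb E\,\Omega(Y,\partial_KY)|\le\frac{1024L^4}{p-2}.$$

On the other hand, integration by parts yields $\mathbb E\,\Omega(Y,\partial_K\tilde X)=\mathbb E\,\Omega(\tilde X,\partial_KY)$. Hence
$$\mathbb E\,\Omega(Y,\partial_KY)-\Omega(X,[K,X])=\mathbb E\,\Omega\big(Y-\tilde X,\ \partial_K(Y+\tilde X)\big).$$
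By (5) and (6), the right side has absolute value at most $18L^2/\sqrt n$. Consequently
$$1\le\frac{18L^2}{\sqrt n}+\frac{1024L^4}{p-2}.$$
With $t=L^2/\sqrt{p-2}$ and $n\ge(p-2)/2$, this implies $1\le26t+1024t^2$. Thus $t>1/49$. Q.E.D.

For invariant functions the exponent can be doubled.

**Theorem 3.3** *Let $p\ge16$, and let $R$ be an invariant matrix function that satisfies (3) in order $p$. Then*
$$L_R(p)\ge\tfrac13\big\lfloor(p-4)/12\big\rfloor^{1/2}.$$

**Proof.** By the direct sum property, (3) also holds in lower orders. Put $k=\lfloor(p-4)/12\rfloor$, $n=3k+1$ and $L=L_R(p)\ge1$, so that $4n\le p$. We work with complex matrices of order $n$.

Write $J=X_1+\mathrm iX_2$, and put $N=R_1(X)+\mathrm iR_2(X)$ and $B=N-J$. The matrix $N$ is normal. Let $M=\{k+1,\dots,2k+1\}$.

Let $E$ be the diagonal matrix whose entries are $0$ at the indices $1$ and $n$, are $1$ on $M$, and are linear in between. Then $JE=VE$ and $J^*E=V^*E$. Also $\|[V,E]\|_{\mathcal F}^2=\|[V^*,E]\|_{\mathcal F}^2=2/k$. Since $R$ fixes the Hermitian parts of $V$, Lemma 2.3 gives
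$$\|NE-EV\|_{\mathcal F}^2+\|N^*E-EV^*\|_{\mathcal F}^2\le4L^2/k.$$
It follows that
$$\big(\|BE\|_{\mathcal F}^2+\|EB\|_{\mathcal F}^2\big)^{1/2}\le4L/\sqrt k. \tag{7}$$

Next let $D=\operatorname{diag}(d_j)$, where $d_j=0$ for $j\le k+1$, $d_j=1$ for $j\ge2k+1$, and $d_j$ is linear on $M$. Then $\|[D,J]\|_{\mathcal F}=1/\sqrt k$, and Lemma 2.3 gives $\|[D,N]\|_{\mathcal F}\le L/\sqrt k$. As $N$ is normal,
$$\sum_{i,j}(d_i-d_j)|N_{ij}|^2=\operatorname{tr}D(NN^*-N^*N)=0,\qquad \sum_{i,j}(d_i-d_j)|J_{ij}|^2=1.$$

We compare the two sums. If $i,j\notin M$, the term of the second sum is zero and $d_i-d_j\in\{0,\pm1\}$. These indices contribute at most $\|[D,N]\|_{\mathcal F}^2\le L^2/k$ to the difference. For the remaining indices, use
$$|N_{ij}|^2-|J_{ij}|^2=\operatorname{Re}\big(\overline{B_{ij}}\,(N_{ij}+J_{ij})\big).$$
By (7), they contribute at most $(4L/\sqrt k)\|[D,N+J]\|_{\mathcal F}\le8L^2/k$. Hence $1\le9L^2/k$. Q.E.D.

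We give two applications. Put $\chi(A,B)=\sqrt{A^2+B^2}=A+B-\Phi_{\rm FB}(A,B)$, and consider four equations in $(P,Q,A,B,C)\in(\mathcal S^p)^5$:
$$\begin{aligned}
\chi(A-I,\,2P)&=A+I,\\
\chi(C-I,\,2Q)&=C+I,\\
\chi(A+2B+C-I,\,2P+2Q)&=A+2B+C+I,\\
\chi(A-C,\,2B)&=A+C.
\end{aligned} \tag{8}$$
For $z\in\Re^2$, let $(x,y)$ be the projection of $z$ onto the closed unit disc, and put $g(z)=(x,y,x^2,xy,y^2)$. The map $g$ is globally Lipschitz and piecewise smooth, and its values solve (8) for $p=1$.

**Corollary 3.4** *Let $p\ge4$. Every extension of $g$ in order $p$ whose values solve (8) has Lipschitz constant at least $(p-2)^{1/4}/7$. If it is part of an invariant matrix function and $p\ge16$, the bound of Theorem 3.3 also holds.*

**Proof.** Squaring the equations gives $A=P^2$, $C=Q^2$, $2B=PQ+QP$ and $AC+CA=2B^2$. Hence
$$\|[P,Q]\|_{\mathcal F}^2=4\operatorname{tr}(AC-B^2)=0.$$
So the first two components of the extension satisfy (3). Q.E.D.

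**Corollary 3.5** *Let $p\ge4$. Let $\mathcal T$ be a linear map that assigns to each Lipschitz $f:\Re^2\to\Re$ an extension $\mathcal Tf$ in order $p$, with Lipschitz constant at most $L\operatorname{Lip}(f)$. Suppose that*
$$f\ge0,\quad g\ge0,\quad fg=0\qquad\Longrightarrow\qquad\Phi_{\rm FB}(\mathcal Tf,\mathcal Tg)\equiv0.$$
*Then $L\ge(p-2)^{1/4}/10$. If each $\mathcal Tf$ is part of an invariant matrix function and $p\geq16$, then $L\ge\frac15\lfloor(p-4)/12\rfloor^{1/2}$.*

**Proof.** Fix a pair $X$ and write $\hat f=(\mathcal Tf)(X)$. The Lipschitz bound gives $\hat1=I$. The hypothesis shows that $f\mapsto\hat f$ is positive and that $\widehat{f_+}=(\hat f)_+$. Applying this to $f-t$ for $t\in\Re$, we obtain $\widehat{\psi\circ f}=\psi(\hat f)$ for every continuous $\psi$ with finitely many linear pieces.

For bounded $f$, uniform approximation and positivity now give $\widehat{f^2}=\hat f^{\,2}$. Thus $2\widehat{fg}=\hat f\hat g+\hat g\hat f$ for bounded Lipschitz $f,g$. Evaluating $f^2\cdot g=f\cdot(fg)$ in two ways gives $[\hat f,[\hat f,\hat g]]=0$. Taking the inner product with $\hat g$ gives $[\hat f,\hat g]=0$.

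Truncating a coordinate function at a sufficiently high level does not change its image at $X$. So the extensions of the two coordinate functions commute at every $X$. They form a retraction with Lipschitz constant at most $\sqrt2L$, and Theorems 3.2 and 3.3 apply. Q.E.D.

## 4 A Linear Complementarity Problem

Corollary 3.4 uses quadratic relations, and Corollary 3.5 uses infinitely many complementarity relations. For invariant functions, finitely many linear complementarity relations already give a lower bound.

Let $\mathbb T=\Re^2/\mathbb Z^2$, with the distance induced by $\|\cdot\|_\infty$. Embed it in $\Re^3$ by
$$\tau(\theta)=\big((2+\cos2\pi\theta_2)\cos2\pi\theta_1,\ (2+\cos2\pi\theta_2)\sin2\pi\theta_1,\ \sin2\pi\theta_2\big).$$
Choose $r>0$ so that $\|\tau(\theta)-\tau(\theta')\|_\infty\le4r$ implies $\operatorname{dist}(\theta,\theta')<1/8$. Choose $\theta^1,\dots,\theta^m\in\Re^2$ so that every point of $\tau(\mathbb T)$ is within $r$ of some $\tau(\theta^a)$ in the norm $\|\cdot\|_\infty$. Write $a\sim b$ if $\operatorname{dist}(\theta^a,\theta^b)<1/8$ in $\mathbb T$.

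Consider the problem
$$\begin{aligned}
\mathcal S^p_+\ni F_a\ &\perp\ \sum_{b\not\sim a}F_b\in\mathcal S^p_+\qquad(a=1,\dots,m),\\
\mathcal S^p_+\ni F_0\ &\perp\ I-\sum_{a=1}^mF_a\in\mathcal S^p_+.
\end{aligned} \tag{9}$$
For $p=1$ this is an ordinary linear complementarity problem with data in $\{0,\pm1\}$. Define functions on $\Re^3$ by
$$h_a(x)=\big(4-2\|x-\tau(\theta^a)\|_\infty/r\big)_+,\qquad H_a=h_1+\dots+h_a,\qquad H_0=0,$$
$$s_a=\min\{H_a,1\}-\min\{H_{a-1},1\}\quad(a\ge1),\qquad s_0=(H_m-1)_+.$$
For $a\ge1$ we have $0\le s_a\le h_a$. Also $h_ah_b=0$ when $a\not\sim b$, and $\sum_{a\ge1}s_a=\min\{H_m,1\}$. So the values of the piecewise linear map $s=(s_0,\dots,s_m)$ solve (9) for $p=1$. Put $\varphi_a=s_a\circ\tau$. Since $H_m\ge2$ on $\tau(\mathbb T)$, we have $\varphi_0\ge1$ and $\sum_{a\ge1}\varphi_a=1$.

The map $s$ is composed of affine maps and minima. Replacing each minimum by $\Phi_{\min}$ gives an invariant, strongly semismooth extension whose Lipschitz constant is bounded independently of $p$. We shall see that no invariant extension with such a bound can solve (9).

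Let $\omega=e^{2\pi\mathrm i/n}$ and $U=\operatorname{diag}(\omega^j)$, so that $UV=\omega VU$. For a complex matrix $K$ of order $n$ and $n$th roots of unity $\alpha,\beta$, put
$$\mathcal E(K)=\|[U,K]\|_{\mathcal F}+\|[V,K]\|_{\mathcal F},\qquad \mathcal E_{\alpha\beta}(K)=\|(U-\alpha I)K\|_{\mathcal F}+\|(V-\beta I)K\|_{\mathcal F}.$$
The first lemma converts Frobenius norm estimates into a spectral norm estimate. The letter $C$ denotes absolute constants.

**Lemma 4.1** *Let $n\ge2$. Suppose that, for all $K,\alpha,\beta$,*
$$\|[B,K]\|_{\mathcal F}\le\Lambda\,\mathcal E(K),\qquad \|BK\|_{\mathcal F}\le\varepsilon\|K\|_{\mathcal F}+\Lambda\,\mathcal E_{\alpha\beta}(K). \tag{10}$$
*Then $\|B\|_2\le C(\varepsilon+\Lambda\log n/\sqrt n)$.*

**Proof.** The matrices $T_\eta=U^{\eta_1}V^{\eta_2}$, $\eta\in\mathbb Z_n^2$, form an orthogonal basis, and each has Frobenius norm $\sqrt n$. Let $|\eta|$ be the least maximum norm of a representative of $\eta$. Say that a matrix has *degree* $\rho$ if it is a combination of the $T_\eta$ with $|\eta|\le\rho$.

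*Step 1: smoothing.* Fix a smooth function $w$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For $\sqrt n\le\rho\le n/2$, let $M_\rho$ multiply $T_\eta$ by $w(\eta_1/\rho)w(\eta_2/\rho)$, using representatives in $[-n/2,n/2]$. For $\rho>n/2$, let $M_\rho$ be the identity. Fourier inversion on $\mathbb Z_n^2$ and Poisson summation give
$$M_\rho B=\sum_\eta\mu_\rho(\eta)\,T_\eta BT_\eta^*,\qquad \sum_\eta\mu_\rho(\eta)=1,\qquad \sum_\eta|\mu_\rho(\eta)|\Big(1+\frac{\rho|\eta|}n\Big)\le C. \tag{11}$$
Conjugation by $T_\eta$ multiplies $U$ and $V$ by roots of unity, so it preserves (10). Thus $M_\rho B$ has degree $\rho$ and satisfies (10) with the constants $C\varepsilon$ and $C\Lambda$.

*Step 2: test matrices.* For $\rho\ge\sqrt n$, put
$$N=\Big\lceil\frac n{4\rho}\Big\rceil,\qquad \psi(z)=\Big(\frac{1+z+\dots+z^{N-1}}N\Big)^2,\qquad K_{\alpha\beta}=\psi(\bar\alpha U)\,\psi(\bar\beta V).$$
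The polynomial $\psi$ has degree $2N-2\le\rho$. Its coefficients are at most $1/N$, and consecutive ones differ by at most $1/N^2$. Expansion in the basis $T_\eta$ gives
$$\|K_{\alpha\beta}\|_{\mathcal F}\le\frac{C\sqrt n}N,\qquad \mathcal E(T_\eta^*K_{\alpha\beta})\le\frac C{\sqrt n}\Big(1+\frac{\rho|\eta|}n\Big),\qquad \mathcal E_{\alpha\beta}(K_{\alpha\beta})\le\frac{C\sqrt n}{N^2}+\frac C{\sqrt n}. \tag{12}$$
For the last bound we used $(V-\beta I)K=K(V-\beta I)+[V,K]$.

Every matrix $A$ of degree $4\rho$ satisfies
$$\|A\|_2\le C\max_{\alpha,\beta}\|AK_{\alpha\beta}\|_{\mathcal F}. \tag{13}$$
Indeed, $A$ has cyclic bandwidth $4\rho$ in the eigenbasis of $U$. Divide its columns into consecutive groups of $\lceil\rho\rceil$, with one group possibly shorter. Each row meets a bounded number of groups, so $\|A\|_2$ is at most $C$ times the largest spectral norm of a group. Since $|\psi(\omega^j)|\ge4/\pi^2$ for $|j|\le\rho$, we get
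$$\|A\|_2\le C\max_\alpha\|A\psi(\bar\alpha U)\|_2.$$
The matrix $A\psi(\bar\alpha U)$ has cyclic bandwidth $5\rho$ in the eigenbasis of $V$. Repeating the argument in that basis proves (13).

*Step 3: summation.* For $\rho=\sqrt n$, inequalities (10), (12) and (13) give
$$\|M_{\sqrt n}B\|_2\le C(\varepsilon+\Lambda/\sqrt n).$$
For any $\rho\ge\sqrt n$, put $B'=M_{4\rho}B$ and $A_\eta=T_\eta B'T_\eta^*-B'$. Then $A_\eta$ has degree $4\rho$, and
$$A_\eta K=T_\eta[B',T_\eta^*K]-[B',K].$$
Hence $\|A_\eta\|_2\le C\Lambda(1+\rho|\eta|/n)/\sqrt n$. By the choice of $w$ and (11),
$$(M_{2\rho}-M_\rho)B=(M_{2\rho}-M_\rho)B'=\sum_\eta\big(\mu_{2\rho}(\eta)-\mu_\rho(\eta)\big)A_\eta.$$
This matrix has spectral norm at most $C\Lambda/\sqrt n$. Sum over $\rho=2^i\sqrt n$, $i\ge0$; only $O(\log n)$ terms are nonzero. Q.E.D.

Now let $n$ run through an infinite set of positive integers. Let $\mathcal A$ be the $C^*$-algebra of bounded sequences of continuous functions $[0,2\pi]^2\to\mathbb C^{n\times n}$, modulo the sequences that tend to zero uniformly in spectral norm. In $\mathcal A$, the unitaries $U,V$ and the coordinates $k_1,k_2$ of the square all commute. Their continuous functional calculus is a unital $*$-homomorphism
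$$\Psi:C([0,2\pi]^2\times\mathbb T)\to\mathcal A$$
that sends $e^{2\pi\mathrm i\theta_1}$ to $U$, $e^{2\pi\mathrm i\theta_2}$ to $V$, and $k_j$ to $k_jI$.

The second lemma combines the winding number argument of [6] with the algebraic obstruction of [4, 13]. We include the proof.

**Lemma 4.2** *There are no sequences of positive semidefinite matrices $F_1,\dots,F_m\in\mathbb C^{n\times n}$ that represent $\Psi(\varphi_1),\dots,\Psi(\varphi_m)$ and satisfy, for all large $n$,*
$$\sum_{a=1}^mF_a=I,\qquad F_aF_b=0\quad(a\not\sim b). \tag{14}$$

**Proof.** Suppose there are. Let $n_{ab}\in\mathbb Z^2$ be a nearest lattice point to $\theta^a-\theta^b$, and define a Hermitian block matrix by
$$\Gamma(k)_{ab}=e^{\mathrm ik\cdot n_{ab}}F_a^{1/2}F_b^{1/2}.$$
Its blocks vanish unless $a\sim b$. If $a\sim b$ and $b\sim c$, then $n_{ab}+n_{bc}=n_{ac}$. So (14) gives $\Gamma(k)^2=\Gamma(k)$ and $\operatorname{tr}\Gamma(k)=n$.

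The exterior power $\wedge^n\Gamma(k)$ has rank one for every $k$, and its entries are Laurent polynomials in $e^{\mathrm ik_1},e^{\mathrm ik_2}$. These polynomials form a unique factorization domain. Divide a nonzero column by the greatest common divisor of its entries, and call the result $\xi$. Every column is then a Laurent polynomial multiple of $\xi$. Hence $\xi(k)$ is $2\pi$-periodic in both variables, never vanishes, and spans the range of $\wedge^n\Gamma(k)$.

For $\theta$ in the support of $\varphi_a$, let $\vartheta_a(\theta)\in\Re^2$ be its representative within $1/8$ of $\theta^a$. Put
$$v_a(k,\theta)=\sqrt{\varphi_a(\theta)}\;e^{\mathrm ik\cdot\vartheta_a(\theta)},$$
extended by zero, and let $v$ be the column with entries $v_a$. Where two supports meet, $\vartheta_a-\vartheta_b=n_{ab}$. Thus $v^*v=1$, and $\Gamma$ represents $\Psi(vv^*)$.

Choose a representative $W(k)\in\mathbb C^{mn\times n}$ of $\Psi(v)$, and replace it by $\Gamma(k)W(k)$, which is another representative. Since $W^*W-I\to0$, the columns of $W(k)$ form a basis of the range of $\Gamma(k)$ for large $n$. By the periodicity of $\Gamma$, there are continuous matrices $A(t),B(t)$ with
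$$W(2\pi,t)=W(0,t)A(t)U,\qquad W(t,2\pi)=W(t,0)B(t)V. \tag{15}$$
Increasing $k_j$ by $2\pi$ multiplies $v$ by $e^{2\pi\mathrm i\theta_j}$. Restriction to an edge of the square commutes with the functional calculus. Therefore $\|A(t)-I\|_2$ and $\|B(t)-I\|_2$ tend to zero uniformly in $t$.

Write $\wedge^nW(k)=e^{\lambda(k)}\xi(k)$ with $\lambda$ continuous on the square. By (15), the function $\lambda(2\pi,t)-\lambda(0,t)-\operatorname{tr}\log A(t)$ is a continuous logarithm of $\det U$, so it is constant. The corresponding statement holds for $B$. Evaluating at the four corners gives
$$\operatorname{tr}\log A(2\pi)-\operatorname{tr}\log A(0)=\operatorname{tr}\log B(2\pi)-\operatorname{tr}\log B(0). \tag{16}$$

Computing $W(2\pi,2\pi)$ from $W(0,0)$ in the two ways allowed by (15), and using $UV=\omega VU$, gives
$$B(0)\cdot VA(2\pi)V^*=\omega\,A(0)\cdot UB(2\pi)U^*.$$
For up to three matrices within $1/10$ of $I$ in spectral norm, $\operatorname{tr}\log$ of the product is the sum of the values of $\operatorname{tr}\log$. Indeed, the difference is continuous, lies in $2\pi\mathrm i\mathbb Z$, and vanishes when all factors equal $I$. Since $\operatorname{tr}\log(\omega I)=2\pi\mathrm i$, the two sides of (16) differ by $2\pi\mathrm i$ for large $n$. This is a contradiction. Q.E.D.

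**Theorem 4.3** *There is $c>0$ such that every invariant matrix function $F=(F_0,\dots,F_m)$ with base function $s$, whose values solve (9), satisfies*
$$L_F(p)\ge\frac{c\sqrt p}{\log p}\qquad(p\ge2).$$

**Proof.** Suppose not. Each $L_F$ is nondecreasing and at least $\operatorname{Lip}(s)>0$. So there are infinitely many $n$, and for each of them an admissible $F$, such that
$$L_F(4n)\,\frac{\log n}{\sqrt n}\to0.$$

For a trigonometric polynomial $t=\sum_\eta t_\eta e^{2\pi\mathrm i\eta\cdot\theta}$, put $\operatorname{Op}(t)=\sum_\eta t_\eta U^{\eta_1}V^{\eta_2}$. This sequence represents $\Psi(t)$. Let $(\alpha,\beta)=(e^{2\pi\mathrm i\theta_1},e^{2\pi\mathrm i\theta_2})$. Treating the factors of each monomial one at a time gives
$$\|[\operatorname{Op}(t),K]\|_{\mathcal F}\le C_t\,\mathcal E(K),\qquad \|(\operatorname{Op}(t)-t(\theta)I)K\|_{\mathcal F}\le C_t\,\mathcal E_{\alpha\beta}(K),$$
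with $C_t$ independent of $n$. For real valued $t$, the same bounds hold for the Hermitian part of $\operatorname{Op}(t)$.

Let $X$ be the triple of Hermitian parts of $\operatorname{Op}(\tau_1),\operatorname{Op}(\tau_2),\operatorname{Op}(\tau_3)$. Given $a\in\{0,\dots,m\}$ and $\varepsilon>0$, choose $t$ with $\sup|t-\varphi_a|\le\varepsilon$. Apply Lemma 2.3 once with $Y=X$ and once with $Y=\tau(\theta)I$. It shows that $B=F_a(X)-\operatorname{Op}(t)$ satisfies (10) with $\Lambda=CL_F(4n)+C_t$. By Lemma 4.1,
$$\limsup_n\|F_a(X)-\operatorname{Op}(t)\|_2\le C\varepsilon.$$
As $\varepsilon$ is arbitrary, the sequence $F_a(X)$ represents $\Psi(\varphi_a)$.

Since $\varphi_0\ge1$, the matrix $F_0(X)$ is invertible for large $n$. Positive semidefinite matrices with inner product zero have product zero. So (9) implies (14), which contradicts Lemma 4.2. Q.E.D.

## 5 Conclusions

We showed that the dimension-free Lipschitz continuity of the matrix valued Fischer-Burmeister function does not carry over to general systems of relations. Commutativity, the four equations (8), and linearity together with complementarity each force a Lipschitz constant of order at least $p^{1/4}$. For invariant matrix functions they force order at least $\sqrt p$, and the linear complementarity problem (9) forces order at least $\sqrt p/\log p$.

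Composing the base functions with the retraction of Proposition 2.4 shows that all the corresponding best constants are finite for each $p$. We have not proved that the exponents are optimal. We also do not know whether Theorem 4.3 has an analogue in two variables, or without invariance.

## References

[1] E. Akofor and L. V. Kovalev, "Growth rate of Lipschitz constants for retractions between finite subset spaces," arXiv:2005.13579, 2020.

[2] A. B. Aleksandrov, F. L. Nazarov and V. V. Peller, "Functions of noncommuting self-adjoint operators under perturbation and estimates of triple operator integrals," *Advances in Mathematics*, **295** (2016) 1–52.

[3] A. B. Aleksandrov and V. V. Peller, "Operator Lipschitz functions," *Russian Mathematical Surveys*, **71** (2016) 605–702.

[4] L. Chen, T. Mazaheri, A. Seidel and X. Tang, "The impossibility of exactly flat non-trivial Chern bands in strictly local periodic tight binding models," *Journal of Physics A*, **47** (2014) 152001.

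[5] X. Chen, H. Qi and P. Tseng, "Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems," *SIAM Journal on Optimization*, **13** (2003) 960–985.

[6] R. Exel and T. A. Loring, "Almost commuting unitary matrices," *Proceedings of the American Mathematical Society*, **106** (1989) 913–915.

[7] N. Filonov and I. Kachkovskiy, "A Hilbert-Schmidt analog of Huaxin Lin's theorem," arXiv:1008.4002, 2010.

[8] I. Kachkovskiy and Y. Safarov, "Distance to normal elements in $C^*$-algebras of real rank zero," *Journal of the American Mathematical Society*, **29** (2016) 61–80.

[9] T. Kato, *Perturbation Theory for Linear Operators*, Second Edition, Springer-Verlag, Berlin, 1976.

[10] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, **22** (1934) 77–108.

[11] E. Kissin, D. Potapov, V. S. Shulman and F. Sukochev, "Operator smoothness in Schatten norms for functions of several variables: Lipschitz conditions, differentiability and unbounded derivations," *Proceedings of the London Mathematical Society*, **105** (2012) 661–702.

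[12] J. Marsden and A. Weinstein, "Reduction of symplectic manifolds with symmetry," *Reports on Mathematical Physics*, **5** (1974) 121–130.

[13] N. Read, "Compactly supported Wannier functions and algebraic $K$-theory," *Physical Review B*, **95** (2017) 115309.

[14] D. Sun and J. Sun, "Semismooth matrix valued functions," *Mathematics of Operations Research*, **27** (2002) 150–169.

[15] D. Sun and J. Sun, "Nonsmooth matrix valued functions defined by singular values," Manuscript, National University of Singapore, December 2002.

[16] D. Voiculescu, "Asymptotically commuting finite rank unitary operators without commuting approximants," *Acta Scientiarum Mathematicarum (Szeged)*, **45** (1983) 429–431.
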